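# ON THE EXISTENCE OF LOSSLESS EXTENDED S-PROCEDURES FOR HERMITIAN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We take up the problem of Fradkov [1] for three or more Hermitian constraints.

Let $G_1,\dots,G_m$ be Hermitian forms on $\mathbb C^n$. Put $G=(G_1,\dots,G_m)$ and $Z=\{x:G(x)=0\}$. For a Hermitian form $F$, consider the statements

$$F(x)\ge0\quad\text{for all }x\in Z,\tag{0.1}$$

$$\exists\,\tau\in\mathbb R^m:\quad F-\sum_j\tau_jG_j\succeq0.\tag{0.2}$$

The S-procedure replaces (0.1) by (0.2). It is *lossless* if the two are equivalent for every $F$. Under a Slater condition this is so for $m\le2$ ([1, Theorems 15 and 17], [2]). For general $m$, Theorem 20 of [1] reduces losslessness to a certain cone being generated by forms of rank one. Such cones are studied in [3], and in the real case in [4, 5]. A test for one prescribed objective, with one constraint more than the classical theorem allows, is given in [6].

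When (0.2) is not lossless, one may try a larger matrix inequality. By an *extended S-procedure* we mean a condition

$$\exists\,u\in\mathbb R^r:\quad L(F,u)\succeq0,\tag{0.3}$$

where $L$ is a symmetric or Hermitian matrix of any size, affine in $(F,u)$ and depending arbitrarily on the constraints. A lossless one exists exactly when the forms satisfying (0.1) constitute a spectrahedral shadow. Scheiderer [7] found the first obstructions to such representations; see also [8, 9]. We use his method. The difficulty is that only Hermitian forms $F$ are available, and that for two constraints there can be no obstruction.

Call $\xi\in Z$ *regular* if $G_1\xi,\dots,G_m\xi$ are linearly independent over $\mathbb C$. After preliminaries in §1, we give in §2 a condition at a single regular solution that excludes every lossless extended procedure. It applies to inequality constraints too.

In §3 we obtain a necessary and sufficient condition. Suppose that $n\ge m+2$, that the matrices $G_j$ have no common null vector, and that regular solutions are dense in $Z$. Then a lossless extended procedure exists if and only if $m\le2$ or $Z$ is, up to complex multiples, a finite union of real quadrics and one-parameter families of real subspaces (Theorem 2).

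In §4 we settle all simultaneously diagonalizable systems of equalities. After redundant variables and constraints are removed, exactly one system with $m\ge3$ has a lossless extended procedure, namely $|x_1|=|x_2|=|x_3|=|x_4|$ up to scaling and order (Theorem 4). In four variables the procedure is an explicit inequality of order six (Theorem 3). Consequently the complex cut polytope is a spectrahedral shadow exactly for $n\le4$. For $n=4$ its second semidefinite lifting is exact, as had been conjectured (see [10, 11]).

Examples are collected in §5. Our positive results concern equalities only. We do not classify the nondiagonal systems outside the hypotheses of Theorem 2, in particular those with $n=m+1$.

## §1. General Conditions for a Lossless Extended Procedure

For $X\subset\mathbb C^n$, let $P(X)$ be the cone of Hermitian forms nonnegative on $X$. We say "shadow" for spectrahedral shadow. Finite intersections, linear preimages and dual cones of shadows are shadows.

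We use the standard facts on semialgebraic dimension, choice and generic analyticity [12]. We also use the matrix Fejér–Riesz theorem [13]: a trigonometric matrix polynomial of degree $k$ that is positive semidefinite on $|t|=1$ equals $W(t)^*W(t)$ there, with $W$ a matrix polynomial of degree $k$. Hence positive semidefiniteness of a matrix polynomial of bounded degree on the circle, the real line or a ray defines a shadow.

The first two lemmas are a version of the argument of [7]; compare [8, 14].

**LEMMA 1.** If $X$ is semialgebraic and $P(X)$ is a shadow, there is a finite-dimensional space $U$ of real semialgebraic functions on $X$ such that every $F\in P(X)$ is, on $X$, a sum of squares of elements of $U$.

*Proof.* Take $L$ real. Restrict it to the affine hull of its feasible set and remove the common kernel, so that it becomes strictly feasible. For $x\in X$, the function $(F,u)\mapsto F(x)$ is nonnegative on the feasible set. Semidefinite duality gives
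$$F(x)=\operatorname{tr}\big(L(F,u)Y(x)\big)+y(x),\qquad Y(x)\succeq0,\quad y(x)\ge0.$$
Choose $Y$ and $y$ semialgebraically. The trace is the sum of the squared entries of $L^{1/2}Y^{1/2}$. So we may take for $U$ the span of $\sqrt y$ and the entries of $Y^{1/2}$. ∎

Give the real variables $a,b$ the weights $2,3$.

**LEMMA 2.** Let $U$ be a finite-dimensional space of real analytic functions on a disc about $0\in\mathbb R^2$. Let each $\varphi_\varepsilon$ be a sum of squares from $U$. If $\varphi_\varepsilon(\varepsilon^2a,\varepsilon^3b)\to p(a,b)$ pointwise as $\varepsilon\downarrow0$, then $p$ is a sum of squares of polynomials.

*Proof.* Choose a basis $u_i$ adapted to the filtration by weighted order. Its initial forms $h_i$, of weights $k_i$, are linearly independent. The vector $v_\varepsilon=(\varepsilon^{-k_i}u_i(\varepsilon^2a,\varepsilon^3b))_i$ tends to $v=(h_i)_i$.

Write the rescaled $\varphi_\varepsilon$ as $v_\varepsilon^TR_\varepsilon v_\varepsilon$ with $R_\varepsilon\succeq0$. Evaluation at finitely many points where the values of $v$ form a basis shows that $R_\varepsilon$ is bounded. A limit point $R\succeq0$ gives $p=v^TRv$. ∎

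We say that $Z$ is *of real type* if it is a finite union of sets of the following two kinds:

(a) $\mathbb C\cdot\{x\in V:Q(x)=0\}$, where $V\subset\mathbb C^n$ is a real subspace and $Q$ is a real quadratic form on $V$;

(b) $\bigcup_{V\in\Gamma}\mathbb C\cdot V$, where $\Gamma$ is a compact semialgebraic family of real subspaces and $\dim\Gamma\le1$.

Here $\mathbb C\cdot X$ is the set of complex multiples of points of $X$.

**Proposition 1.** If $Z$ is of real type, then $P(Z)$ is a shadow.

*Proof.* Since $P(\mathbb C\cdot X)=P(X)$, it suffices to treat one quadric or one family. In case (a), either $Q$ is semidefinite and its zeros form a subspace, or the real S-procedure applies [1, Theorem 15].

Case (b) is a matrix version of Scheiderer's theorem on curves [15]. We prove it with Hermite's trace form. Regard $F$ as a real form on $\mathbb R^{2n}$, and identify $V$ with its orthogonal projector $\Pi$. The condition is $M=\Pi F\Pi\succeq0$ on $\Gamma$. Apart from finitely many points, normalization reduces $\Gamma$ to finitely many closed arcs $J$ of smooth projective real curves $C$.

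Fix $p_1\in J$ and a side of $p_1$ belonging to $J$. Add distinct interior points $p_2,\dots,p_k$ of $J$, with $k$ greater than twice the genus. By Riemann–Roch, some $z\in\mathbb R(C)$ has simple poles at these points and no other poles. Change its sign if necessary. Then, for large $s$, the fibre $z=s$ consists of $k$ points $p_l(s)\in J$, and $p_1(s)$ tends to $p_1$ from the chosen side.

Let $e$ be a column whose entries are a basis of $\mathbb R(C)$ over $\mathbb R(z)$, and put
$$H(s)=\sum_l e(p_l(s))\,e(p_l(s))^T\otimes M(p_l(s)).$$
The entries of $H$ are field traces, so they are rational in $s$, and they are linear in $F$. For $s\ge s_0$, with $s_0$ independent of $F$, the matrix $H(s)$ is congruent to $\bigoplus_lM(p_l(s))$.

Thus the condition "$H(s)\succeq0$ for $s\ge s_0$" defines a shadow. It follows from $M\succeq0$ on $J$, and it implies $M\succeq0$ on a one-sided neighbourhood of $p_1$. By compactness, finitely many such conditions are equivalent to $M\succeq0$ on $J$. ∎

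## §2. An Obstruction at a Regular Solution

Write $G(x,y)=(x^*G_jy)_j\in\mathbb C^m$. At a regular solution $\xi$, the map $G(\xi,\cdot)$ is onto $\mathbb C^m$. Near $\xi$, the set $Z$ is an analytic manifold of dimension $2n-m$ with tangent space
$$T=\{v:\operatorname{Re}G(\xi,v)=0\}.$$
The map $\nu:T\to\mathbb R^m$, $\nu(v)=\operatorname{Im}G(\xi,v)$, is onto. Its kernel $T^c$ is a complex subspace of dimension $n-m$ containing $\xi$. We have
$$G(v+s\xi)=G(v)+2(\operatorname{Im}s)\,\nu(v)\qquad(v\in T,\ s\in\mathbb C).\tag{2.1}$$

For $0\ne\tau\in\mathbb R^m$, put $E_\tau=\{v\in T:\tau\cdot\nu(v)=0\}$. Let $q=q_\tau$ be the real quadratic form $\tau\cdot G$ on $E_\tau$. Its polar form is $q(u,v)=\operatorname{Re}\tau\cdot G(u,v)$.

We need two polynomials related to Stengle's sextic [16].

**LEMMA 3.** Let $h=h_1b^2+h_2a^3$, where $h_1h_2\ne0$, and let $c>0$. Neither of
$$p_1=a^2+b^2+(h-1)^2-c,\qquad p_2=b^2+(a^2-1)^2+h^2+c(a^2-2)$$
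is a sum of squares of polynomials.

*Proof.* A polynomial $u$ whose square occurs in such a sum has weighted degree at most six. So $u\in\operatorname{span}(1,a,b,a^2,ab,a^3,h)$. The curve $h=0$ has a parametrization $a=\lambda t^2$, $b=t^3$, on which $p_1,p_2$ have degrees $6,8$. Hence $u\in\operatorname{span}(1,a,b,h)$ for $p_1$, and $u\in\operatorname{span}(1,a,b,a^2,h)$ for $p_2$. Write $u=u_0+u_1a+u_2b+u_3a^2+u_4h$.

The polynomials
$$1,\ a,\ a^2,\ a^3,\ a^4,\ b,\ ab,\ a^2b,\ b^2,\ ah,\ bh,\ a^2h,\ h^2$$
are linearly independent. We define a functional $\Lambda$ on their span, taking the value zero on each of them not mentioned below.

For $p_1$, set $\Lambda(1)=\Lambda(h^2)=1$ and $\Lambda(a^3)=1/h_2$. Then $\Lambda(u^2)=(u_0+u_4)^2$, whereas $\Lambda(p_1)=-c$.

For $p_2$, set $\Lambda(1)=\Lambda(a^2)=\Lambda(a^4)=1$. Then $\Lambda(u^2)=(u_0+u_3)^2+u_1^2$, whereas $\Lambda(p_2)=-c$. ∎

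In the rest of this section, $X$ is the set obtained from $Z$ by replacing any of the equalities $G_j=0$, possibly none, by $G_j\ge0$.

**Proposition 2.** Suppose that, at each point $\xi$ of a nonempty open set of regular solutions, there are $\tau\ne0$, $e,f\in E_\tau$ and $g\in\mathbb C^n$ such that:

1. $\nu(e),\nu(f)$ are independent, $q(e)=q(e,f)=0$, and $q(f)\ne0$;
2. $2\operatorname{Re}G(\xi,g)=-G(e)$, $\ \tau\cdot G(\xi,g)=0$, and $\kappa:=\operatorname{Re}\tau\cdot G(e,g)\ne0$;
3. either (I) $g\in\mathbb Rie+\mathbb Rif$, or (II) $\nu(e),\nu(f),G(e)$ are independent.

Then $P(X)$ is not a shadow.

*Proof.* Suppose it is. Choose $\xi$ in the given open set so that the functions of Lemma 1 are analytic on $Z$ near $\xi$.

Applying $G(\xi,\cdot)$ shows that $\xi,e,f$ are independent over $\mathbb C$, and in case (II) that $\xi,e,f,g$ are. All four vectors lie in the kernel of $\sigma=\tau\cdot G(\xi,\cdot)$. We can therefore introduce complex coordinates by
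$$x=x_0\xi+\alpha e+\beta f+\gamma g+\sigma w+\zeta,$$
where $\sigma(w)=1$ and $\zeta$ ranges over a complementary subspace in $\ker\sigma$. In case (I) the term $\gamma g$ is omitted, and we put $\gamma=0$. On the chart $x_0=1$, write $x=\xi+v$. The constraints become
$$2\operatorname{Re}G(\xi,v)+G(v)=0.\tag{2.2}$$

Put
$$A=\alpha/\varepsilon^2,\quad B=\beta/\varepsilon^3,\quad C=\gamma/\varepsilon^4,\quad S=\sigma/\varepsilon^6,\quad Y=\zeta/\varepsilon^{9/2}.$$
In cases (I) and (II) respectively, let $F_\varepsilon$ be the Hermitian form whose values on the chart are
$$|A|^2+|B|^2+|S-1|^2+|Y|^2-c,$$
$$|B|^2+|C-1|^2+|S|^2+|Y|^2+c(|A|^2-2).$$
Both forms are positive definite on $x_0=0$.

We claim that, for some $c>0$, we have $F_\varepsilon>0$ on $Z\setminus\{0\}$ for all small $\varepsilon$. Otherwise there is a sequence of solutions of (2.2) with $F_\varepsilon\le0$, $c\to0$ and $\varepsilon\to0$. Their scaled coordinates are bounded and may be assumed to converge. We use the same letters for the limits. Equation (2.2) gives
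$$2(\operatorname{Im}\alpha)\nu(e)+2(\operatorname{Im}\beta)\nu(f)=\varepsilon^4\big[\,|A|^2G(e)+2\operatorname{Re}(C\,G(\xi,g))+o(1)\big].\tag{2.3}$$
Thus $\operatorname{Im}\alpha$ and $\operatorname{Im}\beta$ are $O(\varepsilon^4)$. In particular $A$ and $B$ are real, and $\beta'=\lim\varepsilon^{-4}\operatorname{Im}\beta$ exists.

Write $\tau\cdot G(e,f)=i\omega$, with $\omega$ real. The $\tau$-component of (2.2), divided by $\varepsilon^6$, gives in the limit
$$-2\operatorname{Re}S=q(f)B^2-2\omega A\beta'+2A\operatorname{Re}\big(C\,\tau\cdot G(e,g)\big).\tag{2.4}$$
In case (I) we have $A=B=0$ and $S=1$, contrary to (2.4). In case (II) we have $B=S=0$ and $C=1$. The bracket in (2.3) then tends to $(A^2-1)G(e)$, so independence forces $A^2=1$ and $\beta'=0$. Now (2.4) reads $0=2A\kappa$, which is impossible. This proves the claim.

By compactness of the unit sphere, $F_\varepsilon+K_\varepsilon\sum_jG_j\in P(X)$ for large $K_\varepsilon$. Hence $F_\varepsilon$ is a sum of squares from $U$ on $Z$.

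Choose a real subspace $N\subset\{x_0=0\}$ that $G(\xi,\cdot)$ maps isomorphically onto $\mathbb R^m$. The implicit function theorem gives an analytic surface in $Z$,
$$\psi(a,b)=\xi+ae+bf+a^2g+r(a,b),\qquad r(a,b)\in N.$$
By (2.2) and condition 2, $r$ has weighted order at least five. The function $\sigma(\psi)=\sigma(r)$ is real. By (2.2) it equals $h=-\tfrac12q(f)b^2-\kappa a^3$, up to terms of weight at least seven.

At $\psi(\varepsilon^2a,\varepsilon^3b)$ we therefore have $(A,B,S,Y)\to(a,b,h,0)$, and $C\to a^2$ in case (II). So $F_\varepsilon$ tends to $p_1$ or $p_2$. This contradicts Lemmas 2 and 3. ∎

For $e\in E_\tau$, write $e^\perp=\{f\in E_\tau:q(e,f)=0\}$. Consider the following condition at a regular solution.

**(N)** There are $\tau\ne0$ and $e\in E_\tau\setminus\ker q$ such that $q(e)=0$, $\operatorname{rank}q\ge3$, and $\nu(e),G(e)$ are independent. In addition,
$$T^c\not\subset\ker q\qquad\text{or}\qquad\nu(e^\perp)\not\subset\operatorname{span}(\nu(e),G(e)).\tag{2.5}$$

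**THEOREM 1.** If (N) holds at one regular solution, no lossless extended S-procedure exists. The same is true after any of the equalities are replaced by inequalities.

*Proof.* Since $e$ is a nonsingular zero of $q$, condition (N) persists under small changes of $\xi$. It remains to construct the vectors of Proposition 2. We shall use the fact that a form of rank at least three vanishes on no hyperplane.

Suppose the second alternative in (2.5) holds. A generic $f\in e^\perp$ satisfies condition 1 and (II). Choose $g$ with $G(\xi,g)=-G(e)/2$. Adding to it a suitable vector of $E_\tau$ makes $\kappa\ne0$ and preserves the rest of condition 2.

Suppose instead that $T^c\not\subset\ker q$. Move $e$ slightly on the cone $q=0$ so that $q(e,\cdot)$ is nonzero on $T^c$. Then $\nu(e^\perp)=\nu(E_\tau)=\tau^\perp$. By the preceding case we may assume that $\tau^\perp=\operatorname{span}(\nu(e),G(e))$.

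The complex linear functional $\tau\cdot G(e,\cdot)$ takes a nonzero imaginary value on $T^c$. So a generic $f\in e^\perp$ satisfies condition 1 and has $\omega=\operatorname{Im}\tau\cdot G(e,f)\ne0$. Write $G(e)=s\nu(e)+t\nu(f)$; here $t\ne0$. Then $g=i(se+tf)/2$ satisfies condition 2 and (I), with $\kappa=-t\omega/2$. ∎

## §3. A Necessary and Sufficient Condition When $n\ge m+2$

We first determine what the failure of (N) means at a regular solution.

**LEMMA 4.** If $G(z),\nu(v),G(v)$ are independent for some $z\in T^c$ and $v\in T$, then (N) holds.

*Proof.* Choose $\tau_0,\tau_1$ orthogonal to $\nu(v)$, with
$$\tau_0\cdot G(z)=1,\qquad\tau_1\cdot G(z)=0,\qquad\tau_1\cdot G(v)=-1.$$
Put $\tau=\tau_1+\delta\tau_0$, with $\delta>0$ small. Then $q$ is positive definite on $\mathbb Cz$ and negative at $v$, so it is nondegenerate on $\mathbb Rv+\mathbb Cz$.

The solutions $s$ of $q(v+sz)=0$ form a circle. The nonzero real affine function $s\mapsto\tau_1\cdot G(v+sz)$ cannot vanish on all of this circle. A point where it does not vanish gives the required vector $e=v+sz$. ∎

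We shall repeatedly use a division argument. Suppose a quadratic map is pointwise proportional to a linear map of rank at least two. Then, by unique factorization, it is that linear map times a linear form $\ell$. When the two maps are restrictions or projections of $G$ and $\nu$, formula (2.1) gives $\ell(s\xi)=2\operatorname{Im}s$.

Next, suppose $n\ge m+2$ and the $G_j$ have no common null vector. Then
$$\text{for some }z\in T^c,\text{ the map }\operatorname{Re}G(z,\cdot)|_T\text{ is not a scalar multiple of }\nu.\tag{3.1}$$
Indeed, otherwise take $z\in T^c\setminus\mathbb C\xi$. Using both $z$ and $iz$, we find that $G(z,\cdot)$ is a complex multiple of $G(\xi,\cdot)$ on $T$, and hence on $T+iT=\mathbb C^n$. Some $z-s\xi$ is then a common null vector.

**LEMMA 5.** Let $m\ge3$. Suppose (3.1) holds and (N) fails at $\xi$. Then there is a real subspace $V\subset T$, with $\xi\in V$ and $i\xi\notin V$, of one of the following kinds:

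**(Q)** $V$ has codimension one in $T$, and $G(V)\subset\mathbb Rn_0$ for some $n_0\ne0$;

**(R)** $V$ has codimension two in $T$, and $G(V)=0$.

If $G$ does not vanish on $T^c$, then (Q) holds, and (3.1) need not be assumed.

*Proof.* Suppose $n_0=G(z)\ne0$ for some $z\in T^c$. By Lemma 4 and division, $G\equiv\ell\nu$ modulo $n_0$. Take $V=\ker\ell$.

Now let $G$ vanish on $T^c$. For $z$ as in (3.1), we have $\operatorname{Re}G(z,v)=B\nu(v)$ with a nonscalar real matrix $B$. Write $w=\nu(v)$. For generic $v$, the vectors $w$ and $Bw$ are independent.

*Case 1: $G(v)\in\operatorname{span}(w,Bw)$ for generic $v$.* If $B=bI+n_0\lambda^T$, division modulo $n_0$ again gives (Q). Otherwise every complex eigenspace of $B$ has codimension at least two, since $m\ge3$. The rational coefficients in
$$G(v)=\ell(v)w+\ell'(v)Bw$$
are then regular outside codimension two in the complexification of $T$. So they are polynomials, and by homogeneity they are linear. By (2.1), $\ell(s\xi)=2\operatorname{Im}s$ and $\ell'(s\xi)=0$. The space $\ker\ell\cap\ker\ell'$ satisfies (R), or (Q) if $\ell'=0$.

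*Case 2: $w,Bw,G(v)$ are independent for generic $v$.* For such a $v$, choose $\tau$ orthogonal to $w$ and $G(v)$, with $\tau\cdot Bw\ne0$. Then $e=v$ meets every requirement of (N) except possibly the rank condition. This remains so for nearby $\tau$, after a small change of $e$. Hence $\operatorname{rank}q_\tau\le2$ on an open set of $\tau$. The condition is algebraic, so it holds for all $\tau\ne0$.

If $\tau$ is not an eigenvector of $B^T$, then $z$ is an isotropic vector outside $\ker q_\tau$. A form of rank at most two then vanishes on $z^\perp$. For such $\tau$ and all $u\in T$ we obtain
$$\tau\cdot\nu(u)=\tau\cdot B\nu(u)=0\quad\Longrightarrow\quad\tau\cdot G(u)=0.\tag{3.2}$$

Take $v$ generic, so that in addition $w$ is orthogonal to no real eigenspace of $B^T$. By (3.2), a dense subset of the $(m-2)$-dimensional space $\{w,Bw\}^\perp$ consists of eigenvectors. This space therefore lies in one eigenspace, and it does so properly by the choice of $w$. Thus $B=bI+n_0\lambda^T$ with $n_0,\lambda\ne0$.

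Let $u$ be a generic point of the hyperplane $T'=\{\lambda\cdot\nu=0\}$. Then $B\nu(u)=b\nu(u)$ and $\nu(u)\notin\mathbb Rn_0$. The eigenvectors of $B^T$ lie in $n_0^\perp\cup\mathbb R\lambda$, so (3.2) applies to a dense set of $\tau\in\nu(u)^\perp$. Hence $G(u)\in\mathbb R\nu(u)$. Division on $T'$ gives (R). ∎

**THEOREM 2.** Let $n\ge m+2$. Suppose that $G_1,\dots,G_m$ have no common null vector and that regular solutions are dense in $Z$. A lossless extended S-procedure exists if and only if $m\le2$ or $Z$ is of real type. For $m\ge3$, this is also equivalent to the failure of (N) at every regular solution.

*Proof.* A regular solution supplies the Slater condition (1.8) of [1], so the case $m\le2$ is covered by [1]. Let $m\ge3$. In view of Proposition 1 and Theorem 1, we need only show that $Z$ is of real type if (N) fails everywhere.

Put $d=2n-m$. The regular solutions form finitely many connected analytic manifolds $\Omega$ of dimension $d$. By density, it suffices to place each $\Omega$ in a closed subset of $Z$ of kind (a) or (b).

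For a real subspace $V$, the set $\mathbb C\cdot V$ is real algebraic: it consists of the $x$ for which $x$ and $ix$ are dependent modulo $V$. So it contains $\Omega$ as soon as it contains an open part of $\Omega$. We distinguish three cases.

*Case 1: $G=\ell\nu$ on $T$ at some $\xi\in\Omega$.* Then $V=\ker\ell$ lies in $Z$, and $V+\mathbb Ri\xi=T$. Hence $\mathbb C\cdot V$ contains a neighbourhood of $\xi$ in $Z$, and so contains $\Omega$.

*Case 2: (R) fails on an open part of $\Omega$.* There (Q) holds. Choose $V$ and $n_0$ semialgebraically, and work at a point near which they are analytic. Write $G|_V=Q\,n_0$. Since $\xi\in\ker Q$ and (R) fails, $\operatorname{rank}Q\ge2$.

For generic $\tau\perp n_0$, the restriction of $Q$ to $V_\tau=V\cap E_\tau$ still has rank at least two. To see this, note that the functionals $\tau\cdot\nu$ on $V$ form a space of dimension $m-1\ge2$.

- If $\operatorname{rank}Q\ge4$, there is nothing to prove.
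- If $\operatorname{rank}Q=3$, failure would make that space totally isotropic for the dual ternary form, which is impossible.
- If $\operatorname{rank}Q=2$, failure would make all those functionals vanish on $\ker Q$. By dimension, $\ker Q$ would be their common kernel and would contain $V\cap T^c$. Since $T^c=(V\cap T^c)+\mathbb Ri\xi$, this contradicts (3.1).

Choose $r\in V$ with $\nu(r)=n_0$, so that $\operatorname{Re}G(\xi,ir)=-n_0$. Move $\xi$ along a curve in $Z$ with initial velocity $u\in V$. Extend $v\in V_\tau$ and $\tau$ along this curve so that $v(t)\in V(t)$ and $\tau(t)\perp n_0(t)$.

Differentiating $\operatorname{Re}G(\xi(t),v(t))=0$ gives
$$\dot v\in Q(u,v)\,ir+T.$$
The functional $\operatorname{Re}\tau\cdot G(v,\cdot)$ vanishes on $T=V+\mathbb Ri\xi$. So differentiating $\tau(t)\cdot G(v(t))=0$ gives
$$(\dot\tau\cdot n_0)\,Q(v)+2Q(u,v)\,\mu_\tau(v)=0,\qquad\mu_\tau(v):=\operatorname{Re}\tau\cdot G(v,ir).$$
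The number $\dot\tau\cdot n_0$ does not depend on $v$. As $u$ varies, the functionals $Q(u,\cdot)$ on $V_\tau$ span a space of dimension at least two. Their products with $\mu_\tau$ can all be multiples of $Q$ only if $\mu_\tau=0$ on $V_\tau$.

Thus $\mu_\tau$ is proportional to $\tau\cdot\nu$ on $V$ for generic, and hence all, $\tau\perp n_0$. Both depend linearly on $\tau$, so the factor is a constant $k$. Replacing $r$ by $r-k\xi$, we obtain $\mu_\tau=0$ on $V$.

Since also $G(ir)=G(r)\in\mathbb Rn_0$, the space $V'=V+\mathbb Rir$ satisfies $G(V')\subset\mathbb Rn_0$. It has dimension $d$ and does not contain $i\xi$. The set $G^{-1}(\mathbb Rn_0)$ is a manifold of dimension $d+1$ near $\xi$, so it coincides there with $\mathbb C\cdot V'$. Therefore $\Omega\subset\mathbb C\cdot(V'\cap Z)$, which is a set of kind (a).

*Case 3: neither of the preceding cases occurs.* Then (R) holds on a dense open semialgebraic set $\Omega'\subset\Omega$, invariant under multiplication by $e^{i\varphi}$.

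At each point of $\Omega'$ there are at most three spaces $V$ of kind (R). Indeed, the nonzero cubic map $\nu\wedge G$ vanishes on the hyperplane $V+\mathbb Ri\xi$. This hyperplane determines $V$ as the kernel of $\ell$ in the identity $G=\ell\nu$ that holds on it.

The pairs $(\xi,V)$ therefore form a semialgebraic set of dimension $d$. For fixed $V$, the admissible $\xi$ form an open subset of $V$, of dimension $d-2$. So the spaces $V$ form a set of dimension two. The circle acts on this set by $V\mapsto e^{i\varphi}V$, with one-dimensional orbits. Let $\Gamma$ be the closure of a semialgebraic set of orbit representatives. Then $\dim\Gamma\le1$ and
$$\Omega\subset\bigcup_{V\in\Gamma}\mathbb C\cdot V\subset Z.\qquad∎$$

**COROLLARY 1.** Let $m\ge3$ and $n\ge m+2$. Among the systems with $Z\ne\{0\}$, those with no lossless extended S-procedure contain an open dense set.

*Proof.* Fix a nonzero solution $\xi$ and perturb the system so that $\xi$ becomes regular. Choose $z\in T^c\setminus\mathbb C\xi$ and $v\in T\setminus T^c$. The vectors $\xi,z,v$ are independent over $\mathbb C$. So $G(z)$ and $G(v)$ can be perturbed freely without changing $G(\xi,\cdot)$. This achieves the hypothesis of Lemma 4, which persists under small changes of the system. Apply Theorem 1. ∎

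## §4. Diagonal Constraints. A Lossless Procedure for Three Constraints

For a Hermitian form $F$ on $\mathbb C^4$ and $|t|=1$, let
$$\Phi(t)=\Phi_0+t\Phi_1+\bar t\,\Phi_1^*$$
be the matrix of the form $y\mapsto F(y_1,y_2,y_3,ty_1)$ on $\mathbb C^3$. Only the first column of $\Phi_1$ can be nonzero.

**THEOREM 3.** The form $F$ is nonnegative on $|x_1|=|x_2|=|x_3|=|x_4|$ if and only if
$$\begin{pmatrix}\Phi_0-D_0-R&\Phi_1-D_1\\(\Phi_1-D_1)^*&R\end{pmatrix}\succeq0\tag{4.1}$$
for some Hermitian $R$ and some diagonal $D_0,D_1$ of trace zero, with $D_0$ real.

*Proof.* Let $\mathcal D$ be the space of matrices $D(t)=D_0+tD_1+\bar tD_1^*$ of this kind. By the Fejér–Riesz theorem, solvability of (4.1) means that $\Phi(t)-D(t)\succeq0$ on the circle for some $D\in\mathcal D$. Sufficiency follows at once.

For necessity, choose $D\in\mathcal D$ and the largest $s$ for which
$$M(t)=\Phi(t)-D(t)-sI\succeq0\qquad(|t|=1).$$
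The maximum is attained, because the trace of $M$ bounds its entries. It suffices to find $t$ and $0\ne y\in\ker M(t)$ with $|y_1|=|y_2|=|y_3|$. For then $s|y|^2=y^*\Phi(t)y\ge0$.

Call a nonzero matrix $X\succeq0$ *balanced* if its diagonal entries are equal and $M(t)X=0$ for some $t$. The joint range of three Hermitian forms on a complex space is a convex cone [1, Theorem 12]. Applied to $|y_1|^2,|y_2|^2,|y_3|^2$ on $\ker M(t)$, this shows that a balanced matrix yields the required $y$.

By maximality of $s$, the compact set $\{(t,y):|y|=1,\ M(t)y=0\}$ is nonempty, and no $D\in\mathcal D$ has $y^*D(t)y>0$ throughout it. Separation gives distinct points $t_1,\dots,t_r$ and nonzero matrices $X_i\succeq0$, with $M(t_i)X_i=0$, such that
$$\sum_i\chi(t_i)\big((X_i)_{kk}-(X_i)_{ll}\big)=0\tag{4.2}$$
for all $k,l$ and all real trigonometric polynomials $\chi$ of degree at most one. These polynomials interpolate arbitrary values at three points. So if $r\le3$, every $X_i$ is balanced.

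*Case 1: $\det M\not\equiv0$.* The determinant is a nonnegative trigonometric polynomial of degree at most three. It has at most three distinct zeros, so $r\le3$.

*Case 2: $\det M\equiv0$ and $A=\operatorname{adj}M\not\equiv0$.* The coefficient of $t^3$ in $\det M$ is the determinant of the triangular matrix $\Phi_1-D_1$. Hence some diagonal entry $M_{jj}$ is constant. Let $k,l$ be the other two indices. The squared modulus of every off-diagonal entry of $M$ has degree at most one. So
$$\chi=A_{kk}-A_{ll}=M_{jj}(M_{ll}-M_{kk})-|M_{jl}|^2+|M_{jk}|^2$$
has degree at most one.

Where $M(t_i)$ has rank two, $X_i$ is a positive multiple of $A(t_i)$. Where it has smaller rank, $\chi(t_i)=0$. Thus (4.2), applied to this $\chi$, forces $\chi(t_i)=0$ for every $i$. If $\chi\not\equiv0$, then $r\le2$ and we are done.

Let $\chi\equiv0$. Then $(X_i)_{kk}=(X_i)_{ll}$ at the points of rank two. The remaining points are zeros of $\operatorname{tr}A$, so there are at most two of them. By (4.2), the same equality holds there. Consider the set
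$$\{(t,X):X\succeq0,\ \operatorname{tr}X=1,\ M(t)X=0,\ X_{kk}=X_{ll}\}.$$
Its fibres over the circle are convex. It contains the graph of $A/\operatorname{tr}A$, a bounded rational function that extends continuously to the circle. Hence the set is connected. By (4.2) with the constant polynomial, $X_{jj}-X_{kk}$ cannot have one strict sign on it. So it contains a balanced matrix.

*Case 3: $\operatorname{rank}M(t)\le1$ for all $t$.* Put $\rho_j=\sqrt{M_{jj}}$. The kernel is given by one linear equation whose coefficients have moduli $\rho_1,\rho_2,\rho_3$. The required $y$ exists if these numbers satisfy the triangle inequalities for some $t$. Otherwise, by connectedness, one index $j$ satisfies $\rho_j>\rho_k+\rho_l$ on the whole circle.

The product $M_{22}M_{33}=|M_{23}|^2$ is constant. So either both factors are constant or one vanishes identically. In either case $\rho_k/\rho_j$ and $\rho_l/\rho_j$ attain their maxima $a,b$ at a common point, and $a+b<1$. Every kernel vector satisfies $|y_j|\le a|y_k|+b|y_l|$, and hence
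$$|y_j|^2\le a|y_k|^2+b|y_l|^2.$$
This is impossible, since the diagonal entries of $\sum_iX_i$ are equal and positive. ∎

Now consider an arbitrary simultaneously diagonalizable system. The vectors $(|x_1|^2,\dots,|x_n|^2)$, $x\in Z$, form a convex cone. After deleting the coordinates that vanish on $Z$, there is therefore a solution with no zero coordinate. We may also discard linearly dependent constraints.

**THEOREM 4.** Let $G_1,\dots,G_m$ be linearly independent diagonal Hermitian forms having a common zero with no zero coordinate. A lossless extended S-procedure exists if and only if $m\le2$ or, after permuting and rescaling the coordinates,
$$Z=\{x\in\mathbb C^n:|x_1|=|x_2|=|x_3|=|x_4|\}.$$

*Proof.* Rescale so that $\xi=(1,\dots,1)\in Z$. This solution is regular, so the case $m\le2$ follows from [1].

For the exceptional system, minimize $F$ over the free variables $x_5,\dots,x_n$. The solutions in $\mathbb C^4$ span $\mathbb C^4$, so the generalized Schur complement exists whenever $F\in P(Z)$. Thus $F\in P(Z)$ exactly when $F\succeq F'\oplus0$ for some $F'$ satisfying the condition of Theorem 3.

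Conversely, let $m\ge3$ and suppose a lossless procedure exists. Then (N) fails at $\xi$. Identify $\tau$ with the diagonal $c$ of $\tau\cdot G$. These diagonals form an $m$-dimensional space $\mathcal C$ of vectors with sum zero, and
$$T=\mathcal C^\perp+i\mathbb R^n,\qquad T^c=\mathcal C^\perp+i\mathcal C^\perp.$$
For $\theta\in\mathbb R^n$, with products taken coordinatewise,
$$\tau\cdot\nu(i\theta)=c\cdot\theta,\qquad\tau\cdot G(i\theta)=c\cdot\theta^2.$$

Suppose $G$ does not vanish on $T^c$. By Lemma 5, every $\tau\cdot G$ with $\tau\perp n_0$ vanishes on a hyperplane of $T$, and so has rank at most two on $i\mathbb R^n$. Thus every corresponding $c$ has at most two nonzero entries. This is impossible in a space of dimension $m-1\ge2$ whose vectors have sum zero.

Hence $G$ vanishes on $T^c$. This means that $\mathcal C^\perp$ is closed under squaring, so it is a unital subalgebra of $\mathbb R^n$. It therefore consists of the vectors constant on the blocks of a partition. The constraints say that the moduli agree within each block.

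Since $m\ge3$, any partition other than the exceptional one falls under a row of the following table. Semicolons separate entries in different blocks, and all remaining entries are zero.

| Block sizes at least | $\theta$ | $c$ |
|---|---|---|
| $3,2$ | $(-1,0,1;\ 0,2)$ | $(1,-4,3;\ 1,-1)$ |
| $2,2,2$ | $(0,1;\ 1,2;\ 2,3)$ | $(1,-1;\ -2,2;\ 1,-1)$ |
| $5$ | $(-2,-1,0,1,2)$ | $(-1,1,3,-5,2)$ |

Take $e=i\theta$. In each row $c\cdot\theta=c\cdot\theta^2=0$, and $\theta,\theta^2$ are independent modulo vectors constant on blocks. Also $\operatorname{rank}q\ge3$, since $c$ has at least five nonzero entries.

In the first two rows, let $z$ be $i$ times the indicator of the first block. Then $z\in T^c$ and $q(z,e)\ne0$, so (N) holds.

In the last row, $q(e,i\theta^2)=c\cdot\theta^3=18$, so $e\notin\ker q$. On the five displayed indices, the equations $c\cdot\varphi=c\cdot(\theta\varphi)=0$ define a three-dimensional space that does not contain $\theta^2$. It therefore contains some $\varphi\notin\operatorname{span}(1,\theta,\theta^2)$. The vector $i\varphi$ gives the second alternative in (2.5).

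Thus (N) holds in every row, a contradiction. ∎

**COROLLARY 2.** The complex cut polytope $\operatorname{conv}\{xx^*:|x_1|=\dots=|x_n|=1\}$ is a spectrahedral shadow if and only if $n\le4$. For $n=4$ it consists of the matrices $(\Lambda(x_j\bar x_k))$, where $\Lambda$ is a linear functional on trigonometric polynomials such that $\Lambda(1)=1$ and $\Lambda(|u|^2)\ge0$ for all
$$u\in\operatorname{span}\{1,\ x_2\bar x_1,\ x_3\bar x_1,\ x_1\bar x_4,\ x_2\bar x_4,\ x_3\bar x_4\}.$$

*Proof.* The first assertion follows from Theorem 4 by duality. For the second, evaluate (4.1) at the vector $\bar x_4(y,ty)$, where $y=(x_1,x_2,x_3)$ and $t=x_4\bar x_1$. This writes every $F$ nonnegative on the torus as a sum of such squares $|u|^2$. Hence $\Lambda(F)\ge0$, and separation places $(\Lambda(x_j\bar x_k))$ in the convex hull. Convex combinations of point evaluations give the reverse inclusion. ∎

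## §5. Examples and Counterexamples

**Example 1.** The ordinary S-procedure cannot replace (4.1). The plane
$$W=\big\{\big(u,\ v,\ (u+v)/\sqrt2,\ (u+iv)/\sqrt2\big)\big\}$$
contains no nonzero vector whose coordinates have equal moduli. So $F=K\operatorname{dist}(x,W)^2-|x|^2$ satisfies (0.1) for large $K$. At the two vectors given by $(u,v)=(1,0)$ and $(0,1)$, the values of $G$ sum to zero, while $F$ is negative. Hence (0.2) fails.

**Example 2.** The alternative "of real type" in Theorem 2 cannot be omitted. For $n\ge5$, take
$$G_1=\operatorname{Im}\bar x_1x_2,\qquad G_2=\operatorname{Im}\bar x_1x_3,\qquad G_3=\sum_{j\ge2}|x_j|^2-|x_1|^2.$$
Every solution with $(x_4,\dots,x_n)\ne0$ is regular, and
$$Z=\mathbb C\cdot\{x\in\mathbb R^3\times\mathbb C^{n-3}:G_3(x)=0\}.$$
So a lossless extended procedure exists. The ordinary procedure is not lossless: apply the argument of Example 1 to the plane $\{(u,v,iv,0,\dots,0)\}$, with $(u,v)=(\sqrt2,0)$ and $(0,1)$.

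**Example 3.** Theorem 3 does not extend to arbitrary triples of forms on $\mathbb C^4$. Take
$$G_1=\operatorname{Im}\bar x_0x_1,\qquad G_2=\operatorname{Im}\bar x_0x_2-|x_1|^2,\qquad G_3=\operatorname{Im}\bar x_0x_3-|x_2|^2-\operatorname{Im}\bar x_1x_2.$$
At $\xi=(1,0,0,0)$, for real $b$, put
$$e=(0,1,b,0),\qquad f=(0,0,1,b^2),\qquad\tau=(b^3,-b^2,1).$$
Then $e,f\in E_\tau$, $\ G(e)=2\nu(f)$, $\ q(f)=-1$, and $\tau\cdot G(e,f)=-b+i/2$.

For nearby solutions of this or any nearby system, deform $e$ continuously within $T$. Then deform $f$ and $\tau$ so that $G(e)=2\nu(f)$ and $e,f\in E_\tau$ continue to hold. The quantity $q(e,f)$ still changes sign as $b$ varies. At a zero of it, the conditions of Proposition 2 hold with $g=if$. Thus an open set of triples on $\mathbb C^4$ admits no lossless extended S-procedure.

## LITERATURE CITED

1. A. L. Fradkov, "Duality theorems for certain nonconvex extremal problems," Sibirsk. Mat. Zh., 14, No. 2, 357–383 (1973).
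2. A. L. Fradkov and V. A. Yakubovich, "The S-procedure and duality relations in nonconvex problems of quadratic programming," Vestn. Leningr. Univ., No. 1 (1973).
3. R. Hildebrand, "Spectrahedral cones generated by rank 1 matrices," arXiv:1409.4781.
4. G. Blekherman, R. Sinn, and M. Velasco, "Do sums of squares dream of free resolutions?" arXiv:1607.03551.
5. C. J. Argue, F. Kılınç-Karzan, and A. L. Wang, "Necessary and sufficient conditions for rank-one generated cones," arXiv:2007.07433.
6. W. Ai, W. Liang, and J. Yuan, "On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints," arXiv:2304.04174.
7. C. Scheiderer, "Spectrahedral shadows," arXiv:1612.07048.
8. H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," Comm. Math. Phys., 386 (2021).
9. M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.
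10. F. Jarre, F. Lieder, Y.-F. Liu, and C. Lu, "Set-completely-positive representations and cuts for the max-cut polytope and the unit modulus lifting," J. Global Optim., 76 (2020).
11. L. Sinjorgo, R. Sotirov, and M. F. Anjos, "Cuts and semidefinite liftings for the complex cut polytope," arXiv:2402.04731.
12. J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer (1998).
13. M. Rosenblum and J. Rovnyak, Hardy Classes and Operator Theory, Oxford Univ. Press (1985).
14. J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," Math. Oper. Res., 38 (2013).
15. C. Scheiderer, "Semidefinite representation for convex hulls of real algebraic curves," arXiv:1208.3865.
16. G. Stengle, "Integral solution of Hilbert's seventeenth problem," Math. Ann., 246 (1979).
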